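# A Short Proof of the Linear Lower Bounds for Rocchio's Similarity-Based Relevance Feedback Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n=2^d+k-1$. Chen and Zhu proved that Rocchio's relevance feedback algorithm, started at the zero query, can be forced to make $n$ mistakes on a monotone disjunction of at most $k$ out of $n$ binary features. For an arbitrary binary initial query they obtained $(n+k-3)/2$ mistakes. We give a short, self-contained proof of both bounds, for the inner product, dice, cosine and Jaccard similarities and for all thresholds and updating factors. The proof rests on one observation: a binary cube contains two scaled copies of the cube of half its dimension, and each point of the first copy is equally far from all points of the second. Feedback in the first copy is therefore of no help in the second, so doubling the dimension doubles the number of mistakes. This induction replaces the construction and analysis of an example sequence from a Hadamard matrix.

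**Keywords:** relevance feedback, mistake bound, Hamming distance, similarity, lower bound.

## 1. Introduction

In relevance feedback, a retrieval system revises its query each time the user corrects it. The method of (Rocchio, 1971) takes the new query to be a linear combination of the initial query and the documents judged so far. This restriction is costly. A disjunction of $k$ out of $n$ features can be learned with $O(k\log n)$ mistakes by multiplicative updates (Littlestone, 1988), but Chen and Zhu (2002, Theorems 17 and 18) showed that Rocchio's algorithm needs linearly many, even for $k=1$.

Their proof adapts the lower bound for Perceptron-like algorithms in (Kivinen et al., 1997). It converts the rows of a Hadamard matrix into pairs of documents, computes the inner products among them, and deduces that the current query always scores the two documents of the next pair equally. Hadamard matrices also underlie the square loss bounds of (Warmuth and Vishwanathan, 2005) and a short rotation argument in (Warmuth et al., 2020). Other work changes the setting: (Chen et al., 2010) obtains $\Omega(k(n-k))$ mistakes for the inner product with a fixed updating factor, and (Ghosh et al., 2026) treats rotation invariant learners on Gaussian data.

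The contribution of this paper is a simpler proof of the two theorems of Chen and Zhu, with their exact constants. We apply induction to the learning game itself, by playing the game of half the dimension twice. The two maps used for this, $\mathbf x\mapsto\mathbf x\mathbf x$ and $\mathbf x\mapsto\mathbf x\bar{\mathbf x}$, are classical. They are the doubling step of (Sylvester, 1867) and a special case of the code construction of (Plotkin, 1960). We also keep two elementary steps from (Chen and Zhu, 2002): restricting to features on which the initial query is constant, and gaining $k-1$ mistakes from one-feature documents. We have not found the induction on learners in earlier work on this problem.

Section 2 describes the model. Section 3 proves the only lemma, and Section 4 derives the lower bounds. Section 5, on which the proof does not depend, compares it with earlier proofs and adds two complements. Section 6 lists open problems.

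## 2. Rocchio's Similarity-Based Relevance Feedback Algorithm

We use the model of (Chen and Zhu, 2002). A document is a vector $\mathbf x\in\{0,1\}^n$, whose coordinates are called features, and a query is a vector $\mathbf q\in\mathbb R^n$. The inner product, dice, cosine and Jaccard similarities are, in this order,

$$
\begin{aligned}
m_1(\mathbf q,\mathbf x)&=\mathbf q\cdot\mathbf x, &
m_2(\mathbf q,\mathbf x)&=\frac{2\,\mathbf q\cdot\mathbf x}{\mathbf q\cdot\mathbf q+\mathbf x\cdot\mathbf x},\\
m_3(\mathbf q,\mathbf x)&=\frac{\mathbf q\cdot\mathbf x}{\sqrt{\mathbf q\cdot\mathbf q}\,\sqrt{\mathbf x\cdot\mathbf x}}, &
m_4(\mathbf q,\mathbf x)&=\frac{\mathbf q\cdot\mathbf x}{\mathbf q\cdot\mathbf q+\mathbf x\cdot\mathbf x-\mathbf q\cdot\mathbf x},
\end{aligned}
$$

where $0/0$ is read as $0$.

**DEFINITION 1.** *A* learner *tries to identify a target $f:\{0,1\}^n\to\{0,1\}$, where the label $1$ means relevant. At step $t=1,2,\ldots$ it announces a hypothesis $h_t:\{0,1\}^n\to\{0,1\}$, determined by the feedback so far. If $h_t\ne f$, an adversary returns an* example *$\mathbf x_t$ with $h_t(\mathbf x_t)\ne f(\mathbf x_t)$. Each example counts as one* mistake.

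**DEFINITION 2.** *Rocchio's algorithm with similarity $m$ and initial query $\mathbf q_1$ is any learner for which $h_t(\mathbf x)=1$ exactly when $m(\mathbf q_t,\mathbf x)\ge\psi_t$, where*

$$
\mathbf q_t=\alpha_{t,0}\,\mathbf q_1+\sum_{j<t}\alpha_{t,j}\,\mathbf x_j. \tag{1}
$$

*The threshold $\psi_t$ and the updating factors $\alpha_{t,j}$ are arbitrary real numbers, chosen anew at every step.*

Our targets are monotone disjunctions of between $1$ and $k$ features. Each of them is a threshold classifier for all four similarities. Indeed, if $\mathbf u$ is the indicator vector of its features, then $m_i(\mathbf u,\mathbf x)$ is positive on the relevant documents and zero on the others.

## 3. A Technical Lemma

Let $\delta(\mathbf x,\mathbf y)$ be the Hamming distance, the number of features in which $\mathbf x$ and $\mathbf y$ differ. We write $\bar{\mathbf x}$ for the bitwise complement of $\mathbf x$, and $\mathbf x\mathbf y$ for concatenation.

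**DEFINITION 3.** *A learner is* distance-based *if, at every step $t$ of every run, $h_t(\mathbf x)$ depends on $\mathbf x$ only through the distances from $\mathbf x$ to $\mathbf 0,\mathbf x_1,\ldots,\mathbf x_{t-1}$. The form of this dependence may vary arbitrarily with the feedback received.*

**LEMMA 4.** *Let $N\in\{1,2,4,\ldots\}$, and let the target on $\{0,1\}^N$ be the first feature. Every distance-based learner can be forced to make $N-1$ mistakes, and $N$ mistakes if its first hypothesis is constant.*

*Proof.* For $N=1$ the first claim is trivial, and a constant hypothesis is wrong on one of the two documents.

Assume the lemma for $N$, and let $A$ be a distance-based learner on $\{0,1\}^{2N}$. For $\mathbf x,\mathbf y\in\{0,1\}^N$, the documents $\mathbf x\mathbf x$ and $\mathbf x\bar{\mathbf x}$ have the same label as $\mathbf x$, and

$$
\delta(\mathbf x\mathbf x,\mathbf y\mathbf y)=\delta(\mathbf x\bar{\mathbf x},\mathbf y\bar{\mathbf y})=2\,\delta(\mathbf x,\mathbf y), \tag{2}
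$$

$$
\delta(\mathbf x\bar{\mathbf x},\mathbf y\mathbf y)=\delta(\mathbf x,\mathbf y)+\delta(\bar{\mathbf x},\mathbf y)=N. \tag{3}
$$

*First phase.* Use only documents of the form $\mathbf x\mathbf x$, which include the zero document. Reading $\mathbf x\mathbf x$ as $\mathbf x$, in both examples and hypotheses, turns $A$ into a learner on $\{0,1\}^N$. By (2) this learner is distance-based. So we can force $N-1$ mistakes, and $N$ if the first hypothesis of $A$ is constant.

*Second phase.* Continue the same run with documents of the form $\mathbf x\bar{\mathbf x}$, again read as $\mathbf x$. The zero document and all examples of the first phase have the form $\mathbf y\mathbf y$, so by (3) their distances to $\mathbf x\bar{\mathbf x}$ do not depend on $\mathbf x$. Hence the first hypothesis of this phase is constant in $\mathbf x$. By (2), each later hypothesis depends only on the distances from $\mathbf x$ to the examples of this phase. We again have a distance-based learner on $\{0,1\}^N$, and we can force $N$ more mistakes.

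The total is $2N-1$, and $2N$ if the first hypothesis of $A$ is constant. □

## 4. Linear Lower Bounds

One statement covers both kinds of initial query.

**THEOREM 5.** *Let $N\in\{1,2,4,\ldots\}$, $k\ge1$ and $n\ge N+k-1$. Suppose that $N$ components of $\mathbf q_1\in\mathbb R^n$ have the same value $c$. With any of $m_1,\ldots,m_4$, Rocchio's algorithm can be forced to make $N+k-2$ mistakes on a monotone disjunction of at most $k$ features, and $N+k-1$ mistakes if $c=0$.*

*Proof.* Number the features so that these $N$ components come first. Begin with documents that vanish on all other features, and regard them as elements of $\{0,1\}^N$. Put $|\mathbf x|=\delta(\mathbf x,\mathbf 0)$. For such documents $\mathbf x\cdot\mathbf x=|\mathbf x|$, and (1) gives

$$
\mathbf q_t\cdot\mathbf x=\alpha_{t,0}\,c\,|\mathbf x|+\sum_{j<t}\alpha_{t,j}\,\frac{|\mathbf x|+|\mathbf x_j|-\delta(\mathbf x,\mathbf x_j)}{2}. \tag{4}
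$$

Each $m_i(\mathbf q_t,\mathbf x)$ depends on $\mathbf x$ only through $\mathbf x\cdot\mathbf x$ and $\mathbf q_t\cdot\mathbf x$, so the algorithm is distance-based on these documents. If $c=0$, then $m_i(\mathbf q_1,\mathbf x)=0$ on all of them, so the first hypothesis is constant there. Label them by the first feature. Lemma 4 yields $N-1$ mistakes, and $N$ if $c=0$.

Next present the unit vectors of $k-1$ features outside the first $N$, giving each the label opposite to the current hypothesis. This yields $k-1$ more mistakes. Let the target be the disjunction of the first feature and those features whose unit vectors were labeled relevant. It has at most $k$ features and agrees with every label given, so the whole run is a valid run for this target. □

Theorems 17 and 18 of (Chen and Zhu, 2002) are the following special cases.

**THEOREM 6 (Chen and Zhu).** *Let $n=2^d+k-1$ with $d$ and $k$ positive integers, and let Rocchio's algorithm use any of $m_1,\ldots,m_4$. Its worst-case number of mistakes on monotone disjunctions of at most $k$ features is at least*

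*(a) $n$, if $\mathbf q_1=\mathbf 0$;*

*(b) $(n+k-3)/2$, for every $\mathbf q_1\in\{0,1\}^n$;*

*(c) $(n+k-1)/2$, if $\mathbf q_1\in\{0,1\}^n$ has at least $2^{d-1}$ zero components.*

*Proof.* Apply Theorem 5. For (a), take $N=2^d$ and $c=0$. For (b), a binary vector of length $n\ge2^d$ has $N=2^{d-1}$ equal components, and $N+k-2=(n+k-3)/2$. For (c), take $N=2^{d-1}$ and $c=0$. □

## 5. Discussions

### 5.1. Comparison with Earlier Proofs

Treating the four similarities together, and the two kinds of initial query together, would also shorten the original proof. After those savings, the method of (Kivinen et al., 1997) and (Chen and Zhu, 2002) still has four steps, cited here with the numbering of the latter paper.

1. Construct a Hadamard matrix by induction and establish the orthogonality of its rows (Proposition 8).
2. Turn the rows into pairs of documents and compute their inner products, the first pair being exceptional (Propositions 10 and 11).
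3. Show that every possible query ties on the next pair, while the target separates it (Lemmas 12, 13, 15 and 16).
4. Turn each tie into a mistake (Lemma 6).

The induction in Lemma 4 is comparable to the one behind step 1, but its conclusion is already the mistake bound. No sequence of pairs has to be defined, and no table of inner products has to be computed. The only calculation left outside the lemma is (4).

The shortest related argument we know is the rotation proof in Section 3 of (Warmuth et al., 2020). It takes step 1 as given, rotates the shifted rows into a normal form, and bounds the expected square loss on $N-1$ binary examples. It also requires a rotation invariant algorithm. Definition 2 does not guarantee this, because the updating factors may be chosen by inspecting individual features. Lemma 4 needs neither the matrix nor the invariance.

### 5.2. The Structure of the Examples

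Unrolling the induction produces rows of Sylvester's matrix, written in zeros and ones and possibly complemented. Thus the examples are the familiar ones, and the simplification lies in the argument. The next proposition shows that every proof of Theorem 6(a) must produce examples that resemble a Hadamard matrix in having a very large determinant.

**PROPOSITION 7.** *Let $k=1$, $\mathbf q_1=\mathbf 0$ and $m=m_1$. For every $n$ there is a rule for the thresholds and updating factors under which Rocchio's algorithm makes at most $n$ mistakes. If it makes $n$, the matrix $X$ with rows $\mathbf x_1,\ldots,\mathbf x_n$ satisfies $|\det X|\ge(n/4)^{n/2}$.*

*Proof.* The label of $\mathbf x$ is $\mathbf u\cdot\mathbf x$ for a standard unit vector $\mathbf u$. Use the threshold $1/2$ and the least squares rule: $\mathbf q_t$ is the orthogonal projection of $\mathbf u$ onto $V_t=\operatorname{span}(\mathbf x_1,\ldots,\mathbf x_{t-1})$. The learner can compute it, since it is the unique vector of $V_t$ whose inner products with the examples equal their labels.

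Let $\mathbf r_t$ be the component of $\mathbf x_t$ orthogonal to $V_t$. Since $\mathbf x_t$ is misclassified,

$$
|\mathbf u\cdot\mathbf r_t|=|\mathbf u\cdot\mathbf x_t-\mathbf q_t\cdot\mathbf x_t|\ge 1/2 .
$$

The $\mathbf r_t$ are thus nonzero and pairwise orthogonal, so there are at most $n$ of them. If there are $n$, then $|\det X|=\prod_t\|\mathbf r_t\|$, where $\|\cdot\|$ is the Euclidean norm. The inequality of arithmetic and geometric means now gives

$$
1=\|\mathbf u\|^2=\sum_{t=1}^n\frac{(\mathbf u\cdot\mathbf r_t)^2}{\|\mathbf r_t\|^2}\ge\frac14\sum_{t=1}^n\|\mathbf r_t\|^{-2}\ge\frac n4\,|\det X|^{-2/n}. \qquad\square
$$

By Hadamard's bound, a zero-one matrix of order $n$ has absolute determinant at most $2^{-n}(n+1)^{(n+1)/2}$; see (Browne et al., 2021) for a survey of such bounds. The determinant in Proposition 7 is therefore within a factor $\sqrt{e(n+1)}$ of the largest possible.

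### 5.3. Other Dimensions

Lemma 4 also gives bounds when $n$ is not of the form $2^d+k-1$.

**PROPOSITION 8.** *Let $n,k\ge1$ and $\mathbf q_1=\mathbf 0$. With any of $m_1,\ldots,m_4$, Rocchio's algorithm can be forced to make more than $(1-2^{-k})n$ mistakes on a monotone disjunction of at most $k$ features. If the binary expansion of $n$ has at most $k$ ones, it can be forced to make $n$ mistakes.*

*Proof.* Take the $k$ largest powers of two in the binary expansion of $n$, or all of them if there are fewer. Choose disjoint blocks of features of these sizes, and let the target be the disjunction of the first features of the blocks.

Play in one block after another, using documents that vanish outside the current block. The initial query and the examples from earlier blocks have inner product zero with these documents. As in Theorem 5, the algorithm is therefore distance-based on the current block, with a constant first hypothesis. Lemma 4 gives one mistake for each feature in the block.

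In decreasing order of size, each block takes more than half of the features not yet used. So fewer than $2^{-k}n$ features are left over, and none are if the expansion has at most $k$ ones. □

## 6. Conclusions and Open Problems

The lower bounds of Chen and Zhu follow from the distance identities (2) and (3) by one induction. That induction does not use linearity or thresholds, so it applies equally to nearest neighbor rules and to kernel methods whose kernel is a function of the Hamming distance. We close with two questions that it does not answer.

**PROBLEM 1.** For $k=1$ and $\mathbf q_1=\mathbf 0$, can $n$ mistakes be forced in every dimension $n$? By Proposition 7, a positive answer would give zero-one matrices of every order $n$ with absolute determinant at least $(n/4)^{n/2}$.

**PROBLEM 2.** Theorem 5 allows a real initial query, but it needs many equal components. Is there an equally short argument for arbitrary $\mathbf q_1\in\mathbb R^n$, the setting of Problem 1 in (Chen and Zhu, 2002)?
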